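# Design-Free Bounds and Confidence Regions Based on the Iterated Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear regression with $p$ regressors of full rank, the fitted vectors of the adaptive Lasso and of least squares are at distance at most $\sqrt\Lambda$, where $\Lambda$ is the sum of the tuning parameters. This holds however collinear the regressors are. We ask what becomes of the bound when the weights are recomputed from the estimate and the fit is repeated. After $k$ steps the distance is at most $\gamma_k\sqrt\Lambda$, where $\gamma_1=1$, $\gamma_2$ is the golden ratio and $\gamma_k\sim\sqrt{2k}$. No smaller constant works for all $p$. For fixed $p$ the distance stays bounded as $k\to\infty$, but its worst case is exponential in $p$, even under uniform tuning. Sign changes are responsible: if they are forbidden, the sharp $k$-step constant is $\sqrt k$, and the worst case over all $k$ is of order $\sqrt p$ up to a logarithmic factor. The same constants separate uniform asymptotic coverage 1 from coverage 0 for confidence ellipsoids centered at the iterates.

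## 1 Introduction

The adaptive Lasso of Zou (2006) modifies the Lasso of Tibshirani (1996) by dividing the penalty on each coefficient by the size of a preliminary estimate. It is natural to use the result as a new preliminary estimate and to fit again. This iteration is the local linear approximation algorithm of Zou and Li (2008) for the logarithmic penalty. Variants are known as the multi-step adaptive Lasso (Bühlmann and Meier, 2008) and as reweighted $\ell_1$ minimization (Candès et al., 2008). Error bounds for two-stage and multi-stage procedures are available under sparsity and eigenvalue conditions (Zhang, 2010; van de Geer et al., 2011; Fan et al., 2014).

Confidence regions require control over the whole parameter space. Pötscher and Schneider (2010) obtain such control for the adaptive Lasso with orthogonal regressors, and Ewald and Schneider (2018) for the Lasso. Amann and Schneider (2018) treat the adaptive Lasso with any regressor matrix of full column rank, and Reichold and Schneider (2025) study cointegrating regressions. These papers concern a single penalized fit.

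Lemma 1 of Amann and Schneider (2018) confines the difference between the adaptive Lasso and the least-squares (LS) estimator to an explicit set. Summing the inequalities that define this set gives

$$\|X(\hat\beta_{\rm AL}-\hat\beta_{\rm LS})\|^2\le\Lambda=\sum_{j=1}^p\lambda_j. \tag{1}$$

The right-hand side depends on neither the regressors nor the response. In this paper we ask whether such a bound survives iteration. We know of no earlier treatment of the question.

With orthogonal regressors, any number of iterations costs at most a factor 2 in distance. For general regressors we find the sharp factor for $k$ steps, which grows like $\sqrt{2k}$. Growth of this order can continue for exponentially many steps in $p$, after which it must stop. The iteration can therefore end in a model whose lack of fit is exponentially larger than $\Lambda$. Requiring each coefficient to keep its sign, as the nonnegative garrote of Breiman (1995) does, reduces the worst-case squared factor from $2^{\Theta(p)}$ to $O(p\log p)$.

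Exponential examples are known for the number of steps of the simplex method (Klee and Minty, 1972) and for the number of kinks of the Lasso path (Mairal and Yu, 2012). Ours concerns the error of the estimator. It borrows the idea of repeated folding from Ben-Tal and Nemirovski (2001), and a multiplicative form of folding that resembles the construction of Allamigeon et al. (2018).

Section 2 defines the estimators. Section 3 treats a fixed number of steps, Section 4 an arbitrary number, and Section 5 the effect of sign constraints. Confidence regions follow in Section 6, and Section 7 concludes. All proofs are in Appendix A.

## 2 Setting and Notation

Let $y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$ is non-random with full column rank and the errors are i.i.d. with mean zero and finite variance $\sigma^2$. Fix $\lambda_1,\dots,\lambda_p>0$ with sum $\Lambda$. Put $\hat\beta^{(0)}=\hat\beta_{\rm LS}$ and

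$$\hat\beta^{(k)}=\arg\min_b\ \|y-Xb\|^2+2\sum_{j=1}^p\lambda_j\frac{|b_j|}{|\hat\beta^{(k-1)}_j|}, \tag{2}$$

where $b_j$ is fixed at zero if $\hat\beta_j^{(k-1)}=0$. Thus $\hat\beta^{(1)}=\hat\beta_{\rm AL}$. The *sign-constrained* iterates $\tilde\beta^{(k)}$ are defined in the same way, with the added constraints $b_j\tilde\beta_j^{(k-1)}\ge0$. Their first step is the nonnegative garrote.

Tuning is *uniform* if all $\lambda_j$ are equal. The upper bounds below allow arbitrary tuning. They also cover unpenalized regressors, which can be projected out without changing the distances in question. The lower bounds use uniform tuning.

Define

$$\rho(k,p)=\sup\frac{\|X(\hat\beta^{(k)}-\hat\beta_{\rm LS})\|}{\sqrt\Lambda},$$

where the supremum is over all $n\ge p$, $X$, $y$ and uniform tunings. Define $\tilde\rho(k,p)$ likewise for $\tilde\beta^{(k)}$. The *lack of fit* of a model $S\subseteq\{1,\dots,p\}$ is

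$$\mathrm{LF}(S)=\min\{\|X(b-\hat\beta_{\rm LS})\|^2: b_j=0\text{ for }j\notin S\}.$$

This is the increase in the residual sum of squares caused by using $S$ instead of the full model. The model selected by an estimator is its support. The results of Sections 3–5 are deterministic.

## 3 Relationship to the LS estimator after $k$ steps

We begin with an extension of (1).

**Lemma 1 (One step).** *Let $r^k=X(\hat\beta_{\rm LS}-\hat\beta^{(k)})$. Then $(r^k)'(r^k-r^{k-1})\le\Lambda$ for all $k\ge1$.*

Let $\gamma_0=0$ and

$$\gamma_k=\tfrac12\Big(\gamma_{k-1}+\sqrt{\gamma_{k-1}^2+4}\Big),$$

so that $\gamma_k(\gamma_k-\gamma_{k-1})=1$. Since $\gamma_k^2=\gamma_{k-1}^2+2-\gamma_k^{-2}$, we have $k\le\gamma_k^2\le2k-1$ for $k\ge1$, and $\gamma_k^2/k\to2$.

**Theorem 2 (Sharp constant).** *For every $k\ge1$,*

$$\|X(\hat\beta^{(k)}-\hat\beta_{\rm LS})\|\le\gamma_k\sqrt\Lambda\qquad\text{and}\qquad\lim_{p\to\infty}\rho(k,p)=\gamma_k.$$

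The upper bound follows quickly from Lemma 1. The substance of the theorem is that all $k$ inequalities of the lemma can be nearly tight at once, with nearly parallel vectors $r^1,\dots,r^k$.

*Remark.* For orthogonal regressors the sharp constant is $2\cos(\pi/(k+2))<2$. It suffices to consider one coordinate, with $X'X=\lambda=1$ and LS estimate $z>0$. The iteration is then $b^k=(z-1/b^{k-1})_+$. If $z=2\cos\vartheta$, it gives $b^k=\sin((k+2)\vartheta)/\sin((k+1)\vartheta)$ as long as the iterates stay positive. Hence $b^k=0$ exactly when $z\le2\cos(\pi/(k+2))$. Beyond this threshold, $z-b^k=1/b^{k-1}$ decreases in $z$.

## 4 Arbitrarily many steps

The bound of Theorem 2 diverges with $k$. For a fixed number of regressors, the distance does not.

**Theorem 3 (Bound for all steps).** *For all $k$,*

$$\|X(\hat\beta^{(k)}-\hat\beta_{\rm LS})\|^2\le p\,2^{p+2}\Lambda.$$

The proof shows that the squared distance can increase only while it is close to the lack of fit of one of the $2^p$ submodels. The iteration itself selects at most $p+1$ different models, since they are nested, so one might expect a polynomial bound. Our main result shows that there is none.

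**Theorem 4 (Exponential lower bound).** *Let $d\ge2$ and $p\ge2^{41}d$ be integers. There are $X$, $y$ and a uniform tuning such that the model $S$ selected at step $3\cdot2^d$ satisfies*

$$\mathrm{LF}(S)\ge2^{d-11}\Lambda.$$

*Consequently, there is an absolute constant $c>0$ such that, for all $k,p\ge1$,*

$$c\min(k,2^{cp})\le\rho(k,p)^2\le\min(2k-1,\ p\,2^{p+2}).$$

A deleted regressor never returns. The lower bound therefore holds for all later iterates, for their limit points, and for LS refits in the selected models.

The mechanism is that a coefficient can be very small without being zero. Its large weight then acts as a temporary constraint. With suitable data, such constraints are imposed and released one at a time, and the iteration follows a prescribed walk on the vertices of a hyperplane arrangement (Lemma 8). We construct a walk of exponential length along which the squared distance from LS grows linearly in the number of steps.

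*Remark.* The designs in the proof are nearly singular, and the constant $2^{41}$ is far from optimized. If two different values of the tuning parameters are allowed, the same proof needs only $p=7d+2$ regressors.

## 5 Sign constraints

The two iterations of Section 2 agree until a coefficient changes sign. Their worst cases are very different.

**Theorem 5 (Sign-constrained iteration).** *For all $k\ge1$,*

$$\|X(\tilde\beta^{(k)}-\hat\beta_{\rm LS})\|^2\le\min\{k,\ 4p\log(25p)\}\,\Lambda.$$

*Conversely, with $l=\min(k,p)$,*

$$\tilde\rho(k,p)^2\ge l-\frac{l(l-1)}{2p}.$$

*In particular, $\tilde\rho(k,p)\to\sqrt k$ as $p\to\infty$, and*

$$\frac{p+1}2\le\sup_k\tilde\rho(k,p)^2\le4p\log(25p).$$

Sign changes thus have no effect on the constant in (1). They cost a factor approaching $\sqrt2$ in the sharp $k$-step constant, and an exponential factor when the number of steps is unrestricted.

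## 6 Confidence regions

Consider the ellipsoids

$$E(b,r)=\{\beta:\|X(b-\beta)\|\le r\sqrt\Lambda\},$$

which have the shape of the usual LS region. The next theorem identifies the radius that is needed for validity under all designs. It has the zero–one form found by Amann and Schneider (2018) for a single step.

**Theorem 6 (Confidence regions).** *Fix $p$ and $k\ge1$. Assume uniform tuning with $\lambda\to\infty$ and $\lambda/n\to0$.*

*(a) If $r>\rho(k,p)$, then for every sequence of designs*

$$\lim_{n\to\infty}\inf_\beta P_\beta\big(\beta\in E(\hat\beta^{(k)},r)\big)=1.$$

*If $r^2>p\,2^{p+2}$, this holds even when $k$ depends on $n$ and on the data.*

*(b) If $0<r<\rho(k,p)$, there is a positive definite matrix $C$ such that the limit in (a) is $0$ whenever $X'X/n\to C$.*

*(c) Let $d\ge2$, $p\ge2^{41}d$ and $r^2<2^{d-11}$. There are a positive definite $C$ and parameters $\beta_n\to0$ with the following property. If $X'X/n\to C$, then with $P_{\beta_n}$-probability tending to 1, $\beta_n\notin E(b,r)$ for every $b$ whose support lies in the model selected at step $3\cdot2^d+1$.*

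*Parts (a) and (b) also hold for $\tilde\beta^{(k)}$, with $\tilde\rho$ in place of $\rho$ and $4p\log(25p)$ in place of $p\,2^{p+2}$.*

By (c), iterating to convergence can force an exponentially large radius, and refitting does not help.

## 7 Summary and conclusions

The table lists the smallest constant, valid for all $p$, that can multiply $\sqrt\Lambda$ in a bound on the distance from LS.

| | $k=1$ | $k=2$ | $k=3$ | general $k$ |
|---|---|---|---|---|
| Orthogonal regressors | 1 | 1.414 | 1.618 | $2\cos(\pi/(k+2))$ |
| Any regressors, sign constraints | 1 | 1.414 | 1.732 | $\sqrt k$ |
| Any regressors | 1 | 1.618 | 2.095 | $\gamma_k\sim\sqrt{2k}$ |

For fixed $p$ and unrestricted $k$, the squared constant is $2^{\Theta(p)}$ without sign constraints. With them it lies between $(p+1)/2$ and $4p\log(25p)$. Since each step remains a convex quadratic program, the constraints are an inexpensive protection against this worst case. We have not determined the base of the exponential, or whether the logarithm is necessary.

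## A Appendix – Proofs

Write $G=X'X$ and $z=\hat\beta_{\rm LS}$. The iterates depend on the data only through $(G,z)$, and every pair with $G$ positive definite occurs. We may therefore assume $y=Xz$ in deterministic arguments. For either iteration, denote the iterates by $b^k$ and put

$$r^k=X(z-b^k),\qquad R_k=\|r^k\|^2,\qquad g^k=G(z-b^k),\qquad W_k=(g^k)'b^k.$$

Let $A_k$ be the support of $b^k$. For $j\in A_{k-1}$, let $c_j^k=b_j^k/b_j^{k-1}$. The necessary and sufficient optimality conditions for (2) are

$$|g_j^kb_j^{k-1}|\le\lambda_j,\qquad g_j^kb_j^k=\lambda_j|c_j^k|\qquad(j\in A_{k-1}). \tag{3}$$

Under sign constraints, the first condition is replaced by $g_j^kb_j^{k-1}\le\lambda_j$ and $c_j^k\ge0$.

**Lemma 7 (Continuity).** *For either iteration, one step is a continuous function of $G$, $z$ and the previous iterate. If $b_j^k=0$ at $(G,z)$, then $b_j^{k+1}=0$ on a neighborhood of $(G,z)$.*

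*Proof.* Let $a$ be the previous iterate. The new one is the componentwise product $a\circ c$, where $c$ minimizes

$$(z-a\circ c)'G(z-a\circ c)+2\sum_j\lambda_j|c_j|$$

over $\mathbb R^p$, or over $c\ge0$. The minimizer is unique, and it is locally bounded because $2\sum_j\lambda_j|c_j|\le z'Gz$. Hence it is continuous. For the second claim, $b_j^{k+1}\ne0$ requires $|g_j^{k+1}b_j^k|=\lambda_j$, whereas this product tends to zero as we approach $(G,z)$. ∎

### A.1 Proofs for Section 3

*Proof of Lemma 1.* For either iteration, the optimality conditions give

$$(r^k)'(r^k-r^{k-1})=(g^k)'(b^{k-1}-b^k)\le\sum_{j\in A_{k-1}}\lambda_j(1-|c_j^k|)\le\Lambda-W_k,$$

and $W_k\ge0$. ∎

Since $R_k-R_{k-1}\le2(r^k)'(r^k-r^{k-1})$, we also have

$$R_k-R_{k-1}\le2\sum_{j\in A_{k-1}}\lambda_j(1-|c_j^k|)\le2(\Lambda-W_k). \tag{4}$$

The lower bounds in Theorems 2 and 4 rest on the following construction. Let $\ell_1,\dots,\ell_q$, $s_1,\dots,s_m$ and $h$ be affine functions on $\mathbb R^D$, with $m\in\{1,2\}$. A dot denotes the linear part of an affine function.

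A *vertex* is a point at which exactly $D$ of the $\ell_j$ vanish, and these have independent linear parts. We call these functions *active* and write $N$ for their index set. For $i\in N$, the *edge* that *releases* $\ell_i$ is a vector $e_i$ with $\dot\ell_i(e_i)\ne0$ and $\dot\ell_j(e_i)=0$ for $j\in N\setminus\{i\}$. It is unique up to a nonzero factor.

Let $x_0,\dots,x_K$ be vertices at which all $s_a$ are positive. Denote their active sets by $N_k$ and put $h_k=h(x_k)$. For $k<K$, define

$$\varphi_k(e)=h_{k+1}\dot h(e)+\sum_{a=1}^m\frac{\dot s_a(e)}{s_a(x_k)},$$

$$|e|_k=\max\Big\{|h_{k+1}\dot h(e)|,\ \max_a\frac{|\dot s_a(e)|}{s_a(x_k)},\ \max_{j\notin N_k}\frac{|\dot\ell_j(e)|}{|\ell_j(x_k)|}\Big\}.$$

For $0<\eta\le1$, the sequence is an *$\eta$-walk* if $h_0=0$ and the following hold for all $k<K$:

- (W1) $h_{k+1}\ge\eta$ and $|N_k\cap N_{k+1}|=D-1$.
- (W2) $\varphi_k(x_{k+1}-x_k)<0$.
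- (W3) Every edge $e$ at $x_k$ satisfies $\varphi_k(e)\ne0$ and $|\varphi_k(e)|\ge\eta|e|_k$.

**Lemma 8 (The iteration can follow any walk).** *Consider an $\eta$-walk, an integer $M\ge1$ and $0<\lambda_0\le\eta^4/(30q)$. Let $p=q+mM$. Give the first $q$ coordinates the tuning parameter $\lambda_0$ and all others $1/M$. Then there are $(G,z)$ for which the model $S$ selected at step $K$ satisfies*

$$\sqrt{\mathrm{LF}(S)}\ge h_K-4q\lambda_0/\eta^2.$$

*Proof.* Let $B=(B_1,\dots,B_p)'$ list $\ell_1,\dots,\ell_q$, followed by $M$ copies of each $s_a$. Let $L$ be its linear part, and regard $\dot h$ as a column vector. For $\delta>0$, put

$$Q=\dot h\dot h'+\delta I,\qquad G^{-1}=LQ^{-1}L'+\delta I.$$

We will find points $\xi_0,\dots,\xi_K$, vectors $g^0=0,g^1,\dots,g^K$ and signs $\pi_j^k$ such that the vectors $b^k=B(\xi_k)-\delta g^k$ satisfy, for $k<K$ and all $j$,

$$Q(\xi_{k+1}-\xi_0)+L'g^{k+1}=0, \tag{5}$$

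$$b_j^k\neq0,\qquad g_j^{k+1}=\frac{\lambda_j\pi_j^{k+1}}{|b_j^k|},\qquad\pi_j^{k+1}b_j^{k+1}\ge0. \tag{6}$$

With $z=b^0$, equation (5) gives $G(z-b^k)=g^k$, and (6) implies (3). The $b^k$ are then the iterates for $(G,z)$.

*Step 1: the signs.* Scale the edges at $x_k$ so that $|e_i|_k=1$. For $i\in N_k$, put

$$\bar g_i^{k+1}=-\varphi_k(e_i)/\dot\ell_i(e_i)\ne0.$$

Define $\pi_j^k=\operatorname{sgn}B_j(x_k)$ if $j\notin N_k$, and $\pi_j^k=\operatorname{sgn}\bar g_j^k$ if $k\ge1$ and $j\in N_k\cap N_{k-1}$. In the remaining cases let $\pi_j^k=1$.

If $i\in N_k\setminus N_{k+1}$, then $x_{k+1}-x_k$ is a multiple of $e_i$. By (W2),

$$\bar g_i^{k+1}\ell_i(x_{k+1})=-\varphi_k(x_{k+1}-x_k)>0.$$

Hence

$$\pi_i^{k+1}=\operatorname{sgn}\bar g_i^{k+1}\qquad\text{for all }i\in N_k. \tag{7}$$

*Step 2: a map on a box.* Let $\mathcal B$ be the box of all $(g^1,\dots,g^K)$ with

$$|g_i^{k+1}-\bar g_i^{k+1}|\le\tfrac12|\bar g_i^{k+1}|\quad(i\in N_k),\qquad|g_j^{k+1}|\le\frac{2\lambda_j}{|B_j(x_k)|}\quad(j\notin N_k).$$

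Given $g\in\mathcal B$, set $b_i^k=\lambda_0\pi_i^k/|g_i^{k+1}|$ for $i\in N_k$ and $k<K$. Set $b_i^K=0$ for $i\in N_K$. The equations $b_i^k=\ell_i(\xi_k)-\delta g_i^k$, $i\in N_k$, determine $\xi_k$, and thereby the other coordinates of $b^k$. Define a new array $\tilde g$ by

$$\tilde g_j^{k+1}=\lambda_j\pi_j^{k+1}/|b_j^k|\qquad(j\notin N_k),$$

$$-\tilde g_i^{k+1}\dot\ell_i(e_i)=e_i'Q(\xi_{k+1}-\xi_0)+\sum_{j\notin N_k}\tilde g_j^{k+1}\dot B_j(e_i)\qquad(i\in N_k). \tag{8}$$

These formulas do not involve $Q^{-1}$, so they can also be used at $\delta=0$.

*Step 3: a fixed point.* First let $\delta=0$, and put $\theta=2q\lambda_0/\eta\le\eta^3/15$. We have $\xi_K=x_K$. For $k<K$, write $\xi_k-x_k=\sum_{i\in N_k}\tau_ie_i$. By (W3),

$$|\tau_i|=\frac{\lambda_0}{|g_i^{k+1}\dot\ell_i(e_i)|}\le\frac{2\lambda_0}{|\varphi_k(e_i)|}\le\frac{2\lambda_0}{\eta}.$$

Therefore $|\xi_k-x_k|_k\le\theta$. For all $k\le K$, this gives

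$$\Big|\frac{b_j^k}{B_j(x_k)}-1\Big|\le\theta\quad(j\notin N_k),\qquad|h(\xi_k)-h_k|\le\theta/\eta. \tag{9}$$

In particular, for $j\notin N_k$, the coordinate $b_j^k$ has sign $\pi_j^k$, and $\tilde g_j^{k+1}$ satisfies its bound in $\mathcal B$ strictly.

Now compare the right-hand side of (8) with $\varphi_k(e_i)$.

- The first term is $\dot h(e_i)(h(\xi_{k+1})-h(\xi_0))$. It differs from $h_{k+1}\dot h(e_i)$ by at most $2\theta/\eta^2$.
- The $M$ copies of $s_a$ together contribute $\dot s_a(e_i)/s_a(\xi_k)$. This differs from $\dot s_a(e_i)/s_a(x_k)$ by at most $2\theta$.
- The inactive $\ell_j$ contribute at most $2q\lambda_0\le\theta$ in absolute value.

The total difference is at most $7\theta/\eta^2<\eta/2\le|\varphi_k(e_i)|/2$. Thus $\tilde g$ lies in the interior of $\mathcal B$.

By compactness and continuity, the same is true for all sufficiently small $\delta>0$, and the signs of the $b_j^k$ are preserved. Brouwer's theorem gives a fixed point. At this point (8) implies (5), because the edges form a basis. The definitions and (7) imply (6).

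*Step 4: the lack of fit.* The vector $b^K$ vanishes on $N=N_K$. Let $L_N$ be the invertible matrix formed by the corresponding rows of $L$. Put $v=\xi_0-x_K$ and $J=(L_N'L_N)^{-1}$. Then $z_N=L_Nv$, and

$$\mathrm{LF}(S)\ge z_N'[(G^{-1})_{NN}]^{-1}z_N=v'Q(I+\delta JQ)^{-1}v=(h_K-h(\xi_0))^2+o(1)$$

as $\delta\to0$, since $v$ remains bounded. By (9), $|h(\xi_0)|\le\theta/\eta+o(1)$. Choosing $\delta$ small proves the claim. ∎

*Proof of Theorem 2.* Lemma 1 gives $\|r^k\|(\|r^k\|-\|r^{k-1}\|)\le\Lambda$. The upper bound follows by induction.

For the lower bound, take $D=2$ and $m=1$, with coordinates $(h,s_1)$. Fix $0<\vartheta\le1/3$ and let

$$x_i=((1-\vartheta)\gamma_i,\ \vartheta^i),\qquad i=0,\dots,k.$$

Let the $q=k+2$ functions $\ell_j$ define the lines through consecutive points and the two vertical lines through $x_0$ and $x_k$. The segment from $x_i$ to $x_{i+1}$ has slope $-\vartheta^i\gamma_{i+1}$. These slopes increase strictly, because $\gamma_{i+1}/\gamma_i<2$ for $i\ge1$. So each $x_i$ lies on exactly two of the lines. Moreover,

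$$\varphi_i(x_{i+1}-x_i)=(1-\vartheta)^2-(1-\vartheta)<0,$$

$$\varphi_i(x_i-x_{i-1})=(1-\vartheta)^2\gamma_{i+1}/\gamma_i+1-1/\vartheta<0\qquad(i\ge1),$$

and $\varphi_0$ is nonzero in the vertical direction. The points thus form an $\eta$-walk for some $\eta>0$.

Apply Lemma 8 with $M=p-q$ and $\lambda_0=1/M$. The tuning is uniform and $\Lambda\to1$ as $p\to\infty$. Since $R_k\ge\mathrm{LF}(A_k)$, we obtain $\liminf_p\rho(k,p)\ge(1-\vartheta)\gamma_k$. Finally, let $\vartheta\to0$. ∎

### A.2 Proofs for Section 4

The next proof is a Gershgorin-type argument on the set of submodels. Its weights are the square roots of those with which Leamer and Chamberlain (1976) represent a ridge estimator as an average of subset regressions.

**Lemma 9.** *For every $k\ge1$, there is a model $S$ with*

$$|\mathrm{LF}(S)-R_k-W_k|\le2pW_k.$$

*Proof.* Drop the index $k$. On the support $A$, we have $w_j=b_jg_j>0$ by (3). For $S\subseteq A$, let $P_S$ be the projection onto the span of the columns in $S$, and put

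$$\Delta_S=\mathrm{LF}(S)-R-W=y'(I-P_S)Xb-y'P_S(y-Xb).$$

For $j\in A$, let $S^j$ be the set obtained by adding $j$ to $S$ or removing it from $S$. Define

$$a_{j,S}=\|(I-P_{S\setminus\{j\}})X_j\|,\qquad t_{j,S}=X_j'(I-P_{S\setminus\{j\}})y/a_{j,S}.$$

Then $t_{j,S}^2=|\Delta_S-\Delta_{S^j}|$. For $j\in S$, the coefficient of $X_j$ in $P_Sy$ is $t_{j,S}/a_{j,S}$. Hence

$$\Delta_S=\sum_{j\in A\setminus S}b_ja_{j,S}t_{j,S}-\sum_{j\in S}g_jt_{j,S}/a_{j,S}.$$

Let $\psi(S)^2=\det(G_{SS})\prod_{j\in S}(b_j/g_j)$, with $\psi(S)>0$ and $\psi(\varnothing)=1$. Adding $j$ to a model multiplies its determinant by $a_{j,S}^2$. The last display therefore gives

$$|\Delta_S|\le\sum_{j\in A}\sqrt{w_j}\,|t_{j,S}|\,\frac{\psi(S^j)}{\psi(S)}.$$

Let $\Delta=\min_S|\Delta_S|$. If $\Delta=0$ we are done. Otherwise,

$$t_{j,S}^2\le|\Delta_S|+|\Delta_{S^j}|\le2|\Delta_S||\Delta_{S^j}|/\Delta.$$

Choose $S$ to maximize $\psi(S)|\Delta_S|^{1/2}$. The last two displays yield $1\le\sqrt{2/\Delta}\sum_j\sqrt{w_j}$. By the Cauchy–Schwarz inequality, $\Delta\le2pW$. ∎

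*Proof of Theorem 3.* Take $0\le x<\sup_kR_k$, and let $k$ be the first index with $R_k>x$. By (4), we have $W_k<\Lambda$ and

$$R_k-2(\Lambda-W_k)\le x<R_k.$$

Lemma 9 now gives a model $S$ with

$$\mathrm{LF}(S)-(2p+1)\Lambda\le x\le\mathrm{LF}(S)+(2p-1)\Lambda.$$

Thus $2^p$ intervals of length $4p\Lambda$ cover $[0,\sup_kR_k)$. ∎

*Proof of Theorem 4.* We construct a $2^{-8}$-walk with

$$q=7d,\qquad m=2,\qquad D=3d+4,\qquad K\le3\cdot2^d,\qquad h_K^2\ge2^{d-7}.$$

The arrangement has four parts: a counter, a height and two scalers. Each scaler produces exponentially many successively smaller scales. Advancing them alternately lets $s_1$ and $s_2$ decrease throughout the walk, which compensates in (W2) for the increase of $h$.

*Step 1: the counter.* Its coordinates are $t,a_1,\dots,a_d$. Put

$$f_0=2^{d-1}-t,\qquad f_i=a_i-2^{d-1-i},\qquad w=f_d.$$

Stage $i$ of the counter contributes the two functions $a_i\pm f_{i-1}$ to the list of $\ell_j$. At all points of the walk, $a_i=|f_{i-1}|$. By induction, for $0\le t\le2^d$,

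$$f_i=F_i(t):=2^{d-1-i}-\operatorname{dist}(t,2^{d+1-i}\mathbb Z),$$

and $|F_{i-1}(t)|$ is the distance from $t$ to the odd multiples of $2^{d-i}$. In particular,

$$w=\tfrac12-\operatorname{dist}(t,2\mathbb Z)\in[-\tfrac12,\tfrac12].$$

At an integer $t\in[1,2^d-1]$, exactly one stage has $F_{i-1}(t)=0$. We call it the *tied* stage, and both of its functions are active. All other stages have $|F_{i-1}(t)|\ge1$. At a half-integer, every stage has $|F_{i-1}(t)|\ge1/2$. No $F_{i-1}$ changes sign between consecutive integers.

*Step 2: the height.* Add the coordinate $h$ and the functions $h-H_\nu(t)$ for $\nu=0,\dots,d-1$. Here $H_\nu$ is affine with slope $\omega_\nu=2^{-\nu-2}$. We require that $H_0(1)=0$, and that $H_{\nu-1}$ and $H_\nu$ agree at $\kappa_\nu=4^\nu+\frac12$. On the walk, $h=H(t):=\min_\nu H_\nu(t)$.

We have $4H(2)=1$ and $4H(\kappa_\nu)=3\cdot2^\nu-\frac52$. Therefore, if $H_\nu(t)=H(t)$, $t\geq1$ and $\max(t,2)\le t'\le t+1\le2^d$, then

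$$2^\nu\le4H(t')\le6\cdot2^\nu. \tag{10}$$

*Step 3: the scalers.* A scaler has an input $v_0>0$ and coordinates $u_0,\mu_1,\dots,\mu_d$. Put

$$u_i=16^{-2^{d-1-i}}\mu_i,\qquad v_i=u_{i-1}+v_{i-1}-\mu_i,\qquad o=u_d+v_d.$$

Stage $i$ contributes the functions $\mu_i-u_{i-1}$ and $\mu_i-v_{i-1}$. The scaler is *in position* $\alpha\in\{1,\dots,2^d-1\}$ if

$$u_0=16^{2^{d-1}-\alpha}v_0,\qquad\mu_i=\max(u_{i-1},v_{i-1})\quad(i=1,\dots,d).$$

In this position $u_i/v_i=16^{F_i(\alpha)}$. So exactly one stage is tied, and at every other stage the two inputs differ by a factor of at least 16. Also $u_dv_d=16^{1/2-\alpha}v_0^2$ and $u_d/v_d\in\{4,1/4\}$. Hence $o=5\cdot4^{-\alpha}v_0$.

Use two scalers, A and B, with inputs $1-w$ and $1+w$ and positions $\alpha$ and $\alpha'$. Define

$$s_1=2o^{\rm A}+o^{\rm B},\qquad s_2=4u_0^{\rm A}+u_0^{\rm B}.$$

For fixed positions, $s_1$ and $s_2$ are positive multiples of the following functions of $w$:

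| Positions | $s_1$ | $s_2$ |
|---|---|---|
| $\alpha=\alpha'$ | $3-w$ | $5-3w$ |
| $\alpha=\alpha'+1$ | $3+w$ | $5+3w$ |

Since $1/3.5+3/6.5>2/3$, it follows that

$$\frac{\partial}{\partial w}(\log s_1+\log s_2)\ \begin{cases}<-2/3&\text{if }\alpha=\alpha',\\ >2/3&\text{if }\alpha=\alpha'+1.\end{cases} \tag{11}$$

In both cases, each scaler accounts for at least $1/7$ of $s_1$ and at least $1/13$ of $s_2$.

*Step 4: the walk.* Start at $t=\alpha=\alpha'=1$. For $l=1,\dots,2^d-2$, do the following.

1. Move $t$ from $l$ to $l+1$, keeping the positions fixed. Make an intermediate stop at $l+\frac12$ if this is one of the $\kappa_\nu$.
2. Advance A by one position if $l$ is odd, and B if $l$ is even.

This takes $K\le3\cdot2^d$ moves. At every stop, each scaler has $d+1$ active functions, and the counter and height together have $d+2$. The total is $D$. Their linear parts are independent, because Steps 5 and 6 exhibit an edge for each of them.

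Consecutive stops share $D-1$ active functions, since no $F_{i-1}$ changes sign between consecutive integers and $H$ is affine between stops. Also $h_0=0$ and $h_k\ge1/4$ for $k\geq1$. This proves (W1). By (10), whenever line $\nu$ is active at $x_k$,

$$1/16\le h_{k+1}\omega_\nu\le3/8. \tag{12}$$

Advancing a scaler leaves $h$ fixed and decreases $s_1$ and $s_2$, so (W2) holds for these moves. When $t$ moves and $l$ is odd, $w$ increases at unit speed and $\alpha=\alpha'$. When $l$ is even, $w$ decreases at unit speed and $\alpha=\alpha'+1$. By (11) and (12), $\varphi_k$ per unit of $t$ is at most $3/8-2/3<0$. This proves (W2).

It remains to check (W3). For a fixed edge $e$, write $\dot f$ for $\dot f(e)$, and call $\dot f/f(x_k)$ the *rate* of $f$.

*Step 5: edges of the counter and the height.* On these edges, all variables of a scaler change in proportion to its input. In the table, $i_0$ is the tied stage, $\nu$ is an active line, and coordinates not specified move so as to keep the other active functions at zero.

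| Value of $t$ | Released function | Edge | $\lvert\dot h\rvert$ | $\lvert\dot w\rvert$ |
|---|---|---|---|---|
| integer | height | $\dot t=0,\ \dot h=\omega_\nu$ | $\omega_\nu$ | 0 |
| integer | stage $i<i_0$ | $\dot t=1,\ \dot a_i=0$ | $\omega_\nu$ | 0 |
| integer | either one at stage $i_0$ | $\dot t=1$ | $\omega_\nu$ | 1 |
| integer | stage $i>i_0$ | $\dot t=0,\ \dot a_i=1$ | 0 | 1 |
| half-integer | either height function | $\dot t=1$ | $\omega_\nu$ | 1 |
| half-integer | any stage $i$ | $\dot t=0,\ \dot a_i=1$ | 0 | 1 |

By (11) and (12), in every row

$$|\varphi_k(e)|\ge\min(1/16,\ 2/3-3/8)=1/16.$$

We next bound $|e|_k$. All $\dot a_i$ and $\dot f_i$ lie in $\{0,\pm1\}$, and an inactive counter function has value at least 1. Its rate is therefore at most 2 in absolute value. The same bound holds for $s_1$, $s_2$ and the inactive scaler functions, since $1\pm w\ge1/2$.

For an inactive height function $h-H_{\nu'}(t)$, let $\nu''$ be the active index closest to $\nu'$. The lines $H_{\nu'}$ and $H_{\nu''}$ cross at distance at least $1/2$ from $t$, because $t$ and all the $\kappa$'s lie in $\frac12\mathbb Z$. Their slopes differ by at least $\max(\omega_\nu,\omega_{\nu'})/4$. So the function has absolute value at least $\max(\omega_\nu,\omega_{\nu'})/8$. Its derivative has absolute value at most $2\max(\omega_\nu,\omega_{\nu'})$.

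Thus $|e|_k\le16$, and (W3) holds for these edges with $\eta=2^{-8}$.

*Step 6: edges of a scaler.* Keep the counter, the height and the other scaler fixed, so that $v_0$ has rate 0. Rates pass through the stages by three rules.

- At an untied stage whose active function stays zero, $u_i$ inherits the rate of the larger input and $v_i$ that of the smaller.
- If that function is released, at a speed equal to the value of the smaller input, the first rate is increased by $\varrho$ and the second is decreased by 1. Here $\varrho\in(0,1/16]$ is the ratio of the smaller input to the larger.
- At the tied stage, both functions stay zero exactly when the two inputs and $\mu_{i_0}$ have a common rate. Both outputs then inherit it.

Suppose a function at stage $i$ is released.

If $i>i_0$, give $u_0$ rate 0. The final pair has rates $\varrho$ and $-1$ in some order, and its members are in ratio $1:4$. So the rate of $o$ is at most $\frac45\cdot\frac1{16}-\frac15=-\frac3{20}$.

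If $i=i_0$, give $u_0$ rate 1. The inputs of the tied stage have rates 0 and 1. Letting $\mu_{i_0}$ follow one or the other gives the two required edges. In both cases the final pair has rates 0 and 1 in some order, so $o$ has positive rate.

If $i<i_0$, give $u_0$ a rate $\upsilon$. After stage $i$, the two rates are either $\{\upsilon+\varrho,-1\}$ or $\{\upsilon-1,\varrho\}$. They must agree at the tied stage. Hence the rates of $(u_0,o)$ are $(-1-\varrho,-1)$ or $(1+\varrho,\varrho)$.

In no case do $u_0$ and $o$ have rates of opposite signs. The shares found in Step 3 therefore give

$$|\varphi_k(e)|\ge\min(3/140,\ 1/13)>1/50.$$

All $u_j$, $v_j$ and $\mu_j$ have rates of absolute value at most $17/16$. An inactive function is the difference of two such quantities whose ratio is at least 16. Its rate is at most $\frac{17}{16}\cdot\frac{17}{15}<2$ in absolute value. Thus $|e|_k\le2$, which completes (W3).

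*Step 7: conclusion.* At the end, $t=2^d-1$, and the active line satisfies $t\le4^{\nu+1}$. By (10), $h_K\ge2^\nu/4\ge\sqrt t/8$, so $h_K^2\ge2^{d-7}$.

Let $M=\lfloor(p-7d)/2\rfloor$ and $\lambda_0=1/M$. The assumption $p\ge2^{41}d$ gives $M\ge30q\,2^{32}$, so Lemma 8 applies. Since $4q\lambda_0/\eta^2<h_K/2$, it yields $\mathrm{LF}(S)\ge2^{d-9}$. If $p-7d$ is odd, add one orthogonal regressor with the same tuning parameter. This does not affect the other coordinates. Now $\Lambda=p/M\le3$, and later steps can only increase the lack of fit. The first assertion follows. Taking $M=1$ and $\lambda_0=\eta^4/(30q)$ instead proves the claim in the remark after the theorem.

For the second assertion, take

$$d=\min(\lfloor\log_2(k/3)\rfloor,\ \lfloor2^{-41}p\rfloor).$$

Then $\rho(k,p)^2\ge2^{d-11}$. For $d\ge2$ this was just proved, and otherwise it follows from $\rho(k,p)\ge1$, which orthogonal designs show. So $c=2^{-41}$ works. The upper bounds are Theorems 2 and 3. ∎

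### A.3 Proofs for Section 5

*Proof of Theorem 5.* Here $b^k$ denotes the sign-constrained iterates. Since $R_k+W_k=y'r^k$,

$$(R_k+W_k)-(R_{k-1}+W_{k-1})=(g^k)'b^{k-1}-(g^{k-1})'b^k.$$

The first term on the right is at most $\Lambda$. Also $g_j^{k-1}b_j^k=c_j^k\,g_j^{k-1}b_j^{k-1}\ge0$ for $j\in A_{k-1}$. Summing over the steps gives $R_k\le k\Lambda$.

For the second upper bound, fix $k$ and put $x=\max_{i\le k}R_i/\Lambda$. Suppose the support equals $A$ at all times from $a$ to $e$, where $a<e\le k$. By (4) and the inequality $1-c\le-\log c$,

$$R_{e-1}-R_a\le2\sum_{j\in A}\lambda_j\log(b_j^a/b_j^{e-1}).$$

On $A$ we have $g_j^e=\lambda_j/b_j^{e-1}$. Hence

$$\sum_{j\in A}\lambda_j\Big(\frac{b_j^a}{b_j^{e-1}}-1\Big)=(r^e)'(r^{e-1}-r^a)\le2x\Lambda.$$

Apply Jensen's inequality with weights $\lambda_j/\Lambda$, assigning the ratio 1 to indices outside $A$. This gives

$$R_{e-1}-R_a\le2\Lambda\log(1+2x).$$

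By (4), step $e$ and the step that leaves this support add at most $2\Lambda$ each. At most $p$ nonempty supports occur, and nothing changes once the support is empty. Therefore

$$x\le p\{4+2\log(1+2x)\}.$$

Inserting $\log u\le\log(8p)+u/(8p)-1$ gives

$$x\le4p\log(8p)+4p+\tfrac12\le4p\log(25p).$$

For the lower bound, let all $\lambda_j=1$, and let $V(k,p)$ be the supremum of $R_k$. Set $V(0,p)=V(k,0)=0$. It suffices to show that

$$V(k,p)\ge p+V(k-1,p-1).$$

The case $p=1$ is the orthogonal one. For $p\ge2$, take data $(X,y=Xz)$ with $p-1$ regressors. By Lemma 7 we may assume that all $z_j$ are nonzero. Rescaling the columns does not change the fitted vectors, so we may take $z=\mathbf1$. For large $T$, put

$$X^+=\begin{pmatrix}X&-Ty\\0&a\end{pmatrix},\qquad y^+=\begin{pmatrix}y\\a\end{pmatrix},\qquad a^2=1+\frac{(p-1)T}{1+T}.$$

The new LS estimate is $(1+T,\dots,1+T,1)'$. Consider the vector whose last coordinate is zero and whose other coordinates are $\mathbf1-G^{-1}\mathbf1/(1+T)$. Its score $(X^+)'(y^+-X^+b)$ has entries $1/(1+T)$ in the first $p-1$ places, and

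$$a^2-(p-1)T/(1+T)=1$$

in the last. By the optimality conditions, this vector is the first iterate.

All further steps are steps for $(X,y)$, started from a point that tends to $z$ as $T\to\infty$. By Lemma 7, the squared distance after $k$ steps for the new data tends to $p+R_{k-1}$, where $R_{k-1}$ refers to $(X,y)$. This proves the recursion. Hence

$$V(k,p)\ge p+(p-1)+\dots+(p-l+1),$$

and dividing by $\Lambda=p$ completes the proof. ∎

### A.4 Proofs for Section 6

*Proof of Theorem 6.* We have $E\|X(\hat\beta_{\rm LS}-\beta)\|^2=p\sigma^2$. By the triangle and Markov inequalities, the non-coverage probability in (a) is at most

$$\frac{p\sigma^2}{(r-\rho(k,p))^2\Lambda},$$

which tends to zero. Theorems 3 and 5 give the versions with arbitrary $k$ in the same way.

For (b), rescale (2) to see that $\sqrt{n/\lambda}\,\hat\beta^{(k)}$ is the $k$-th iterate for the pair $(X'X/n,\sqrt{n/\lambda}\,\hat\beta_{\rm LS})$ with all tuning parameters equal to 1. Choose a pair $(C,\zeta)$ for which this iteration has $R_k>r^2p$, and let $\beta_n=\sqrt{\lambda/n}\,\zeta$. Under $P_{\beta_n}$,

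$$\sqrt{n/\lambda}\,\hat\beta_{\rm LS}=\zeta+O_P(\lambda^{-1/2}).$$

Lemma 7 now gives

$$\|X(\hat\beta^{(k)}-\beta_n)\|^2/\Lambda\to R_k/p>r^2$$

in probability. The proof for $\tilde\beta^{(k)}$ is identical.

For (c), take $(C,\zeta)$ and $S$ from Theorem 4, rescaled to unit tuning, and define $\beta_n$ as above. By the second part of Lemma 7, the model selected at step $3\cdot2^d+1$ is contained in $S$ with probability tending to 1. The minimum of $\|X(b-\beta_n)\|^2/\Lambda$ over all $b$ supported in $S$ converges to $\mathrm{LF}(S)/p\ge2^{d-11}>r^2$, with $\mathrm{LF}$ computed for $(C,\zeta)$. ∎
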